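\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{claim}{Claim}

\newcommand{\var}{\mathsf{var}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\neigh}{\mathsf{neigh}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\stw}{\mathsf{stw}}
\newcommand{\pdw}{\mathsf{pdw}}
\newcommand{\cnf}{\mathsf{cnf}}
\newcommand{\obdd}{\mathsf{obdd}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{On the Exponent of OBDD Size\\ for Twin Closed Classes of Structured CNFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exponent of the worst case OBDD size of CNF formulas for every class of incidence graphs that is \emph{twin closed}, that is, closed under duplicating vertices.
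First, we define a graph parameter, the \emph{pending width}. For a twin closed class of pending width $k$, the worst case OBDD size of CNFs with $s$ literal occurrences lies between $s^{k-o(1)}$ and $s^k+2$, and it is superpolynomial if the width is unbounded. For such classes, the few subterms condition of Bova and Slivovsky is therefore necessary as well as sufficient for polynomial size.
Second, we show that the graphs of pending width one are those of \emph{Ferrers dimension} at most two. They include the variable convex, clause convex, and interval bigraphs, and their CNFs compile in polynomial time to OBDDs with at most $s+2$ nodes.
Third, we construct \emph{beta acyclic} CNFs of incidence \emph{clique-width} at most four whose OBDD size is $2^{\Omega(\sqrt{s})}$, and we give a matching upper bound under either restriction.
\end{abstract}

\section{Introduction}

\noindent\textit{Motivation.}
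Bova and Slivovsky~\cite{BS14} proposed to classify the classes of incidence graphs that guarantee small ordered binary decision diagrams (OBDDs) for formulas in conjunctive normal form (CNFs). Write $s$ for the number of literal occurrences in a CNF. They proved that \emph{variable convex} CNFs compile in polynomial time to OBDDs of size $O(s^2)$, using a sufficient condition that they named the \emph{few subterms} property. They also proved that CNFs of bounded degree may need size $2^{\Omega(s)}$. Three cases in their hierarchy of graph classes remained undecided: clause convex CNFs, CNFs of bounded clique-width, and beta acyclic CNFs.

Later work bears on this problem in two ways.
\begin{itemize}
\item There are bounds for particular classes. The lower bound for bounded degree extends to circuits in decomposable negation normal form (DNNFs)~\cite{BCMS14}. Capelli~\cite{C17} settled the beta acyclic case with a lower bound of $2^{\Omega(\sqrt n)}$, for $n$ variables, that holds even for structured DNNFs. Mengel~\cite{M16} proved a DNNF lower bound of $s^{\Omega(t)}$ for clique-width $t$. Lower bounds for these circuits cannot settle the case of bounded clique-width, since there structured DNNFs of polynomial size exist~\cite{BCMS15}.
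\item There are width measures that estimate the OBDD size of monotone formulas. Pathwidth does so when arity and degree are bounded~\cite{ACMS20}. For monotone $2$-CNFs, Razgon~\cite{R21} defined a measure $w$ from induced matchings, placed the OBDD size between $2^w$ and $n^{O(w)}$, and showed that both extremes occur.
\end{itemize}
These results do not give a criterion for a class of incidence graphs to have polynomial OBDD size. To our knowledge, the clause convex and bounded clique-width cases have remained open.

\medskip\noindent\textit{Contribution.}
We solve the classification problem for all \emph{twin closed} classes, namely those closed under adding a vertex with the same neighbors as an existing one. The variable convex graphs are twin closed, and so are the three classes left undecided in~\cite{BS14}. The answer is given by a parameter that we call \emph{pending width}: scan the variables in some order, and record the largest induced matching between the variables reached so far and the clauses not yet completed.

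\medskip\noindent\textbf{Result 1.} If a twin closed class has pending width $k$, then the worst case OBDD size of its CNFs is at most $s^k+2$ and at least $s^{k-o(1)}$. If its pending width is unbounded, then this size is superpolynomial (Theorem~\ref{th:main}).

\medskip So the optimal exponent is always an integer or infinite. The upper bound needs no closure assumption, and it is attained by a variable ordering that ignores the signs of the literals. For twin closed classes, we deduce that polynomial size is \emph{equivalent} to the few subterms property, and that polynomial time compilation is equivalent to its constructive version (Corollary~\ref{cor:equiv}).

\medskip\noindent At width one, we identify the graphs and find the ordering efficiently.

\medskip\noindent\textbf{Result 2.} CNFs whose incidence graphs have Ferrers dimension at most two, in particular variable convex and clause convex CNFs, compile in polynomial time to OBDDs with at most $s+2$ nodes (Theorem~\ref{th:ferrers}).

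\medskip This enlarges the class in the upper bound of~\cite{BS14} and lowers the bound from quadratic to linear. The bound is exact, as a single clause needs $s+2$ nodes. The class is also as large as possible: a twin closed class containing any other graph needs size at least $s^{2-o(1)}$.

\medskip\noindent At the other end of the hierarchy, one family of formulas is extremal for both remaining cases.

\medskip\noindent\textbf{Result 3.} There are beta acyclic CNFs of incidence clique-width at most $4$ with OBDD size $2^{\Omega(\sqrt s)}$. Size $2^{O(\sqrt s)}$ suffices for all beta acyclic CNFs, and for all CNFs of any fixed incidence clique-width (Theorem~\ref{th:sqrt}).

\medskip Exponential hardness of beta acyclic CNFs is due to Capelli; Result~3 adds the constant clique-width and the tightness. Table~\ref{tab:summary} collects the bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
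\hline
Incidence graphs & Earlier bound & This paper\\
\hline
variable convex & $O(s^2)$ \cite{BS14} & $s+2$\\
clause convex; interval; Ferrers dimension at most $2$ & & $s+2$\\
twin closed, pending width $k<\infty$ & & $s^{k-o(1)}$\\
twin closed, unbounded pending width & & $s^{\omega(1)}$\\
clique-width at most $3$ & & $s^{\omega(1)}$\\
clique-width at most $t$, for fixed $t\geq 4$ & at least $s^{\Omega(t)}$ \cite{M16} & $2^{\Theta(\sqrt s)}$\\
chordal bipartite (beta acyclic CNFs) & at least $2^{\Omega(\sqrt n)}$ \cite{C17} & $2^{\Theta(\sqrt s)}$\\
\hline
\end{tabular}
\caption{Worst case OBDD size of CNFs with $s$ literal occurrences and $n$ variables.}
\label{tab:summary}
\end{table}

Several ingredients come from earlier work. Pending width is a constrained form of the linear version of Vatshelle's mim-width~\cite{V12}, and is close in spirit to Razgon's measure~\cite{R21}. Counting sets of unsatisfied clauses through induced matchings is an idea of S{\ae}ther, Telle, and Vatshelle~\cite{STV15}; we refine the count by charging each node to a literal occurrence. Mengel~\cite{M16} used blocks of twin variables and twin clauses in lower bounds for particular graphs, whereas Result~1 requires a construction that works on every graph and loses nothing in the exponent. Ours uses the averaging over cyclic shifts known from the shifted equality function~\cite[Chapter~7]{KN97}, applied to words of constant weight.

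\medskip\noindent\textit{Organization.}
Section~\ref{sect:prel} fixes notation. Section~\ref{sect:positive} contains the polynomial upper bounds. Section~\ref{sect:negative} contains the lower bounds and the resulting classification, and Section~\ref{sect:conclusion} lists what remains open.

\section{Preliminaries}\label{sect:prel}

We regard a clause as a finite set of literals on distinct variables, and a CNF $F$ as a finite set of clauses. We write $\var(\cdot)$ for the set of variables of an object, and put $\size(F)=\sum_{c\in F}|c|$. For a partial assignment $f$, the CNF $F[f]$ arises by discarding the clauses that $f$ satisfies and erasing the assigned variables from the others. The CNFs to be compiled are assumed to be nonempty and free of the empty clause; their restrictions need not be.

Let $\sigma=x_1<\cdots<x_n$ be an ordering of $\var(F)$. A \emph{$\sigma$-OBDD} is a directed acyclic graph with one source and at most two sinks, labelled $0$ and $1$. Every inner node is labelled by a variable and has an outgoing $0$-edge and $1$-edge, and the variables along every path increase strictly in $\sigma$. An assignment selects a path from the source, and the value computed is the label of the sink reached. The \emph{OBDD size} of $F$ is the least number of nodes of a $\sigma$-OBDD computing $F$, over all $\sigma$.

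Let $\pi$ be a prefix of $\sigma$. Two assignments $f,f'$ of $\var(\pi)$ are \emph{separated} if, for some assignment $g$ of the other variables, exactly one of $f\cup g$ and $f'\cup g$ satisfies $F$. Separated assignments lead to different nodes. Hence, if there are $N$ pairwise separated assignments of $\var(\pi)$, then every $\sigma$-OBDD for $F$ has at least $N$ nodes.

The following notions are from~\cite{BS14}. The \emph{$V$-subterms} of $F$ form the set $\st(F,V)=\{F[f]\mid f\colon V\to\{0,1\}\}$, and $\stw(F,\sigma)$ is the maximum of $|\st(F,\var(\pi))|$ over the prefixes $\pi$ of $\sigma$. A class of CNFs has \emph{few subterms} if each member $F$ has an ordering $\sigma$ with $\stw(F,\sigma)$ bounded by a fixed polynomial in $\size(F)$. It has \emph{constructive few subterms} if such an ordering can be found in polynomial time. The first property implies polynomial OBDD size, and the second implies polynomial time compilation into OBDDs~\cite[Theorem~1 and Corollary~1]{BS14}.

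We write $\neigh(v)$ for the set of neighbors of a vertex $v$. A matching is \emph{induced} if no further edge joins two of its endpoints. In a bipartite graph $G=(X,C,E)$, we call $X$ the variable side and $C$ the clause side. The \emph{incidence graph} $\inc(F)$ has $X=\var(F)$ and $C=F$, and joins each clause to its variables; it has $\size(F)$ edges. A \emph{class} $\G$ is a nonempty collection of bipartite graphs, each nonempty and without isolated vertices, that is closed under isomorphisms preserving the sides. We let $\cnf(\G)$ be the set of CNFs with incidence graph in $\G$, and $\obdd_\G(s)$ the largest OBDD size of a CNF in $\cnf(\G)$ of size at most $s$.

A \emph{blow-up} of $G$ replaces each vertex by a nonempty set of copies, two copies being adjacent exactly when their originals are. A class is \emph{twin closed} if it contains all blow-ups of its members.

A bipartite graph is an \emph{interval bigraph} if its vertices can be given closed real intervals so that $x\in X$ and $c\in C$ are adjacent exactly when their intervals meet. It is \emph{variable convex} (respectively, \emph{clause convex}) if the intervals on $X$ (respectively, on $C$) can be taken to be points. It is \emph{chordal bipartite} if it has no induced cycle of length at least $6$; a CNF with such an incidence graph is \emph{beta acyclic}. A graph has \emph{clique-width} at most $t$ if it can be built from single vertices with labels in $\{1,\ldots,t\}$ by taking disjoint unions, renaming labels, and joining all vertices of one label to all vertices of another. Each property in this paragraph defines a twin closed class. For tree and path decompositions we refer to~\cite{B98}.

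\section{Compilability}\label{sect:positive}

This section defines pending width and bounds the OBDD size in terms of it (Section~\ref{sect:pending}). It then treats the graphs of width one, for which an optimal ordering can be computed (Section~\ref{sect:ferrers}).

\subsection{Pending Width}\label{sect:pending}

We show that, along an ordering of width $k$, the unsatisfied pending clauses are determined by at most $k$ of them (Lemma~\ref{lemma:generators}). This yields a compilation algorithm (Theorem~\ref{th:upper}).

\begin{definition}[Pending Width]\label{def:pdw}
Let $G=(X,C,E)$ be a bipartite graph and let $\sigma=x_1<\cdots<x_n$ be an ordering of $X$. Put
$$X_i=\{x_1,\ldots,x_i\},\qquad C_i=\neigh(x_i)\cup\cdots\cup\neigh(x_n).$$
The members of $C_i$ are \emph{pending} at step $i$. Let $\pdw(G,\sigma)$ be the maximum, over $1\leq i\leq n$, of the size of an induced matching between $X_i$ and $C_i$. The \emph{pending width} $\pdw(G)$ is the minimum of $\pdw(G,\sigma)$ over all $\sigma$. For a class $\G$, let $\pdw(\G)=\sup_{G\in\G}\pdw(G)\in\{1,2,\ldots,\infty\}$.
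\end{definition}

Note that $x_i$ enters the definitions of both $X_i$ and $C_i$. In the language of~\cite{V12}, we take the mim-width of linear layouts that place each clause directly after its last variable.

\begin{lemma}\label{lemma:generators}
Let $F$ be a CNF with $m$ clauses, let $\sigma=x_1<\cdots<x_n$ order $\var(F)$, and let $k=\pdw(\inc(F),\sigma)$. Let $d_i$ be the number of clauses in which $x_i$ occurs. Then $\st(C_i,X_{i-1})$ has at most $m^k+1$ members, and $x_i$ occurs in at most $d_i\,m^{k-1}$ of them.
\end{lemma}
\begin{proof}
For $f\colon X_{i-1}\to\{0,1\}$, let $U(f)$ be the set of clauses in $C_i$ that $f$ does not satisfy. This set determines $C_i[f]$. Choose an inclusion minimal $M(f)\subseteq U(f)$ such that
$$\var(M(f))\cap X_i=\var(U(f))\cap X_i.$$
By minimality, each clause in $M(f)$ has a variable in $X_i$ that occurs in no other clause of $M(f)$. These pairs form an induced matching between $X_i$ and $C_i$, so $|M(f)|\leq k$.

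\begin{claim}
If $M(f)=M(g)$, then $U(f)=U(g)$.
\end{claim}
\begin{proof}[Proof of Claim]
Write $M=M(f)=M(g)$. Neither assignment satisfies a literal occurring in $M$, so $f$ and $g$ agree on $\var(M)\cap X_{i-1}$. If $c\in U(f)$, then $\var(c)\cap X_{i-1}$ lies within this set, and hence $c\in U(g)$. The reverse inclusion is symmetric.
\end{proof}

It remains to count the sets $M(f)$. Each is empty or is the set of entries of a $k$-tuple of clauses, which gives the bound $m^k+1$. If $x_i$ occurs in $C_i[f]$, then it occurs in $U(f)$, and hence in some clause of $M(f)$. We may list that clause first, which gives the bound $d_i\,m^{k-1}$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $F$ be a CNF with $m$ clauses, let $\sigma$ order $\var(F)$, and let $k=\pdw(\inc(F),\sigma)$. Then $\stw(F,\sigma)\leq 2(m^k+1)$, and $F$ has a $\sigma$-OBDD with at most
$$\size(F)\cdot m^{k-1}+2$$
nodes. Given $F$ and $\sigma$, it can be constructed in time polynomial in this bound.
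\end{theorem}
\begin{proof}
If $1\leq i\leq n$ and $f$ assigns $X_{i-1}$, then $f$ assigns all variables of the clauses outside $C_i$. So $F[f]$ equals $C_i[f]$ or $C_i[f]\cup\{\emptyset\}$. There are also at most two $X_n$-subterms, and the bound on $\stw(F,\sigma)$ follows from Lemma~\ref{lemma:generators}.

We use the subterm construction of~\cite{BS14}, skipping variables that no longer occur. Associate a node with a CNF $R$ as follows. If $\emptyset\in R$, take the $0$-sink, and if $R=\emptyset$, take the $1$-sink. Otherwise take an inner node named $R$, label it with the $\sigma$-least variable $x_i$ of $R$, and send its edges to the nodes associated with $R[x_i=0]$ and $R[x_i=1]$. The nodes reachable from $F$ form a $\sigma$-OBDD. By induction from the sinks, the node associated with $R$ computes $R$.

Every reachable inner node $R$ with label $x_i$ is an $X_{i-1}$-subterm of $F$. This holds at the source. If $R$ is a child of such a node with label $x_j$, then $R=F[f]$ for an assignment $f$ of $X_j$, and extending $f$ to $X_{i-1}$ leaves $R$ unchanged. Since $\emptyset\notin R$, it follows that $R$ is a member of $\st(C_i,X_{i-1})$ in which $x_i$ occurs. By Lemma~\ref{lemma:generators}, there are at most $\sum_i d_i\,m^{k-1}=\size(F)\cdot m^{k-1}$ inner nodes. Each is named by a CNF of size at most $\size(F)$, so a search from $F$ builds the diagram in the stated time.
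\end{proof}

\subsection{Ferrers Dimension Two}\label{sect:ferrers}

We now characterize pending width one (Lemma~\ref{lemma:ferrers}) and obtain OBDDs of linear size (Theorem~\ref{th:ferrers}).

\medskip\noindent A bipartite graph $(X,C,E)$ has \emph{Ferrers dimension at most two} if there are maps $p,q\colon X\cup C\to\mathbb{R}$ such that, for all $x\in X$ and $c\in C$,
\begin{equation}\label{eq:ferrers}
xc\in E\quad\Longleftrightarrow\quad p(x)\leq p(c)\ \text{ and }\ q(x)\leq q(c).
\end{equation}
Polynomial time recognition of these graphs goes back to Cogis~\cite{C82}. We need the maps themselves, so we recall a reduction to the following classical fact: if a finite partial order is the intersection of two linear orders, then two such linear orders can be found in polynomial time, by transitively orienting its incomparability graph (see~\cite{DM41} and~\cite[Chapter~5]{G80}).

\begin{lemma}\label{lemma:ferrers}
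Let $G=(X,C,E)$ be a nonempty bipartite graph without isolated vertices. Then $\pdw(G)=1$ if and only if $G$ has Ferrers dimension at most two. In this case an ordering $\sigma$ with $\pdw(G,\sigma)=1$ can be computed from $G$ in polynomial time.
\end{lemma}
\begin{proof}
Observe that $\pdw(G,\sigma)=1$ exactly if, for each $i$, the sets $\neigh(c)\cap X_i$ with $c\in C_i$ form a chain under inclusion.

Suppose that $p,q$ satisfy~(\ref{eq:ferrers}), and sort $X$ by nondecreasing $p$. A vertex $c\in C_i$ has a neighbor $x_j$ with $j\geq i$, so $p(x)\leq p(x_j)\leq p(c)$ for all $x\in X_i$. Hence $\neigh(c)\cap X_i=\{x\in X_i\mid q(x)\leq q(c)\}$, and these sets form a chain.

Conversely, suppose that $\pdw(G,\sigma)=1$ for $\sigma=x_1<\cdots<x_n$. Define
$$p(x_i)=i,\qquad p(c)=\max\{i\mid x_ic\in E\},\qquad q(c)=\sum_{i\,:\,x_ic\in E}2^{-i},\qquad q(x_i)=\min\{q(c)\mid x_ic\in E\}.$$
Every edge satisfies both inequalities in~(\ref{eq:ferrers}). Now let $x_id\notin E$ and $p(x_i)\leq p(d)$, and let $c$ be any neighbor of $x_i$. Both $c$ and $d$ belong to $C_i$, so the chain condition gives $\neigh(d)\cap X_i\subseteq(\neigh(c)\cap X_i)\setminus\{x_i\}$. Thus $q(c)-q(d)\geq 2^{-i}-\sum_{j=i+1}^n2^{-j}>0$. It follows that $q(x_i)>q(d)$, which proves~(\ref{eq:ferrers}).

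For the algorithm, put $\hat c=\neigh(c)$ and $\hat x=\bigcap_{c\in\neigh(x)}\hat c$, and let $P$ be the family of these sets, ordered by inclusion. Since $x\in\hat x$, we have $xc\in E$ exactly if $\hat x\subseteq\hat c$. If some maps $p,q$ satisfy~(\ref{eq:ferrers}), then every $A\in P$ is a nonempty set of the form $\{x\in X\mid p(x)\leq\alpha,\ q(x)\leq\beta\}$. Therefore $A\mapsto(\max_A p,\max_A q)$ embeds $P$ in $\mathbb{R}^2$ with the coordinatewise order, which is the intersection of the two lexicographic orders. So we can compute two linear orders whose intersection is $P$. The ranks of $\hat x$ and $\hat c$ in them give maps satisfying~(\ref{eq:ferrers}), and we sort $X$ as above.
\end{proof}

\begin{theorem}\label{th:ferrers}
Given a CNF $F$ whose incidence graph has Ferrers dimension at most two, an OBDD for $F$ with at most $\size(F)+2$ nodes can be computed in polynomial time.
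\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:upper} to the ordering from Lemma~\ref{lemma:ferrers}.
\end{proof}

\begin{example}[Convex and Interval Bigraphs]\label{ex:interval}
Intervals $[\lambda_x,\mu_x]$ and $[\lambda_c,\mu_c]$ meet exactly if $\lambda_x\leq\mu_c$ and $-\mu_x\leq-\lambda_c$. This has the form~(\ref{eq:ferrers}). So Theorem~\ref{th:ferrers} covers all interval bigraphs, and in particular all variable convex and clause convex CNFs. The intervals need not be part of the input.
\end{example}

\section{Incompilability}\label{sect:negative}

This section builds a hard formula on a blow-up of an arbitrary graph (Section~\ref{sect:collisions}) and derives the classification of twin closed classes (Section~\ref{sect:twin}). It ends with tight bounds for bounded clique-width and beta acyclicity (Section~\ref{sect:cw}).

\subsection{Collision Formulas}\label{sect:collisions}

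We define formulas with two properties. Their incidence graphs are blow-ups of a given graph (Lemma~\ref{lemma:blowup}), and a small OBDD for them reveals an ordering of that graph of small width (Lemma~\ref{lemma:collision}).

\begin{definition}[Collision Formula]\label{def:collision}
Let $G=(X,C,E)$ be a bipartite graph with $e\geq1$ edges and no isolated vertices. Let $r\geq3$ be an integer, and let $b$ be a multiple of $4$ with
\begin{equation}\label{eq:b}
b\geq(4r)^r e^3.
\end{equation}
A \emph{shape} is an orbit of the $r$-element subsets of $\mathbb{Z}_b$ under translation.

Give each $x\in X$ two \emph{registers}. A register $\rho$ consists of $b$ new variables $\rho[j]$, $j\in\mathbb{Z}_b$, and its \emph{content} under an assignment is the set of $j$ with $\rho[j]=1$. The registers of $c\in C$ are the registers of its neighbors. A \emph{collision at $c$} is an assignment of all variables in the registers of $c$ under which exactly two of these registers have nonempty content, and the two contents are $r$-element sets of the same shape.

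For each $c\in C$ and each collision at $c$, the CNF $F(G,r,b)$ contains the clause, on all variables in the registers of $c$, that this collision falsifies. It has no other clauses.
\end{definition}

\begin{lemma}\label{lemma:blowup}
The incidence graph of $F=F(G,r,b)$ is a blow-up of $G$, and $b\leq\size(F)\leq b^{r+3}$. For fixed $r$, the formula can be constructed in time polynomial in $b$.
\end{lemma}
\begin{proof}
Let $c\in C$ have degree $d$. A shape has at most $b$ members, so the number of collisions at $c$ is at most $\binom{2d}{2}\binom br b\leq2d^2b^{r+1}$. It is at least $\binom br\geq b$. Each collision gives a clause with $2db$ literals, and the degrees on $C$ sum to $e$. Hence $b\leq\size(F)\leq4e^3b^{r+2}\leq b^{r+3}$. Listing the collisions gives the time bound.

Take the variables in the registers of $x$ as the copies of $x$. Vertices of $C$ with different neighborhoods produce disjoint sets of clauses. Vertices with the same neighborhood produce the same set, which has at least $b\geq|C|$ members; partition it into nonempty parts, one for each of these vertices. The clauses allotted to $c$ are adjacent to precisely the copies of the neighbors of $c$, so they serve as the copies of $c$.
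\end{proof}

\begin{lemma}\label{lemma:collision}
Let $F=F(G,r,b)$. From any ordering $\sigma$ of $\var(F)$, one can compute in polynomial time an ordering $\tau$ of $X$ such that every $\sigma$-OBDD for $F$ has at least $b^{(r-2)\,\pdw(G,\tau)}$ nodes.
\end{lemma}
\begin{proof}
The \emph{median} of a register is the position in $\sigma$ at which the $(b/2)$-th of its variables appears. Of the two registers of $x$, call the one with the smaller median \emph{early} and the other \emph{late}. Let $\tau=x_1<\cdots<x_n$ sort $X$ by the medians of the early registers.

Put $k=\pdw(G,\tau)$. With $X_i$ and $C_i$ taken relative to $\tau$, choose $i$ and an induced matching $a_1c_1,\ldots,a_kc_k$ with $a_h\in X_i$ and $c_h\in C_i$. Each $c_h$ has a neighbor $u_h\in\{x_i,\ldots,x_n\}$. Let $\alpha_h$ be the early register of $a_h$, and let $\beta_h$ be the late register of $u_h$. The registers $\alpha_1,\ldots,\alpha_k$ are pairwise distinct. Being early, they also differ from $\beta_1,\ldots,\beta_k$, which need not be distinct from each other.

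Let $\pi$ be the prefix of $\sigma$ that ends at the median of the early register of $x_i$, and put
$$A_h=\{j\in\mathbb{Z}_b\mid\alpha_h[j]\in\var(\pi)\},\qquad B_h=\{j\in\mathbb{Z}_b\mid\beta_h[j]\notin\var(\pi)\}.$$
The median of $\alpha_h$ lies within $\pi$ and the median of $\beta_h$ lies after $\pi$. Hence $|A_h|,|B_h|\geq b/2$.

\begin{claim}
There are pairwise disjoint sets $K_1,\ldots,K_k$, of $b^{r-2}$ shapes each, such that every shape in $K_h$ has a member contained in $A_h$ and a member contained in $B_h$.
\end{claim}
\begin{proof}[Proof of Claim]
Fix $h$. The average of $|A_h\cap(B_h-\delta)|$ over $\delta\in\mathbb{Z}_b$ is $|A_h||B_h|/b\geq b/4$. Choose $\delta$ attaining at least this value. Every $r$-element subset $S$ of the intersection satisfies $S\subseteq A_h$ and $S+\delta\subseteq B_h$. By~(\ref{eq:b}) and $k\leq e$, the number of shapes of these subsets is at least
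$$\frac1b\binom{b/4}{r}\geq\frac{b^{r-1}}{(4r)^r}\geq k\,b^{r-2}.$$
So $K_1,\ldots,K_k$ can be chosen one after the other, avoiding the shapes already used.
\end{proof}

For each tuple $\omega=(\omega_1,\ldots,\omega_k)\in K_1\times\cdots\times K_k$, define an assignment $f_\omega$ of $\var(\pi)$ as follows. For every $h$, choose a member $S_h\subseteq A_h$ of the shape $\omega_h$, and set $\alpha_h[j]=1$ for $j\in S_h$. Set all other variables of $\pi$ to $0$.

\begin{claim}
If $\omega\neq\omega'$, then $f_\omega$ and $f_{\omega'}$ are separated.
\end{claim}
\begin{proof}[Proof of Claim]
Choose $h$ with $\omega_h\neq\omega'_h$, and a member $T\subseteq B_h$ of $\omega_h$. Let $g$ set $\beta_h[j]=1$ for $j\in T$, and set all other variables outside $\pi$ to $0$. Under both $f_\omega\cup g$ and $f_{\omega'}\cup g$, the registers with nonempty content are exactly $\alpha_1,\ldots,\alpha_k$ and $\beta_h$.

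Since the matching is induced, the only registers of $c_h$ among these are $\alpha_h$ and $\beta_h$. Under $f_\omega\cup g$ both contents have shape $\omega_h$. This is a collision at $c_h$, so $f_\omega\cup g$ falsifies $F$.

Under $f_{\omega'}\cup g$ the nonempty contents have shapes $\omega'_1,\ldots,\omega'_k,\omega_h$. These are pairwise distinct, because $K_1,\ldots,K_k$ are disjoint and $\omega'_h\neq\omega_h$. There is thus no collision at any vertex of $C$, and $f_{\omega'}\cup g$ satisfies $F$.
\end{proof}

We have found $b^{(r-2)k}$ pairwise separated assignments of $\var(\pi)$, as required.
\end{proof}

\subsection{Twin Closed Classes}\label{sect:twin}

Letting $r$ grow makes the lower bound meet the upper bound (Theorem~\ref{th:main}). A fixed $r$ is enough to show that both sufficient conditions of~\cite{BS14} are necessary for twin closed classes (Corollary~\ref{cor:equiv}).

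\begin{theorem}\label{th:main}
For every twin closed class $\G$,
$$\lim_{s\to\infty}\frac{\log\obdd_\G(s)}{\log s}=\pdw(\G).$$
If $k=\pdw(\G)$ is finite, then moreover $\obdd_\G(s)\leq s^k+2$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{th:upper}, since a CNF of size at most $s$ has at most $s$ clauses.

For the lower bound, fix $G\in\G$ and $r\geq3$. Given $s$, let $b$ be the largest multiple of $4$ with $b^{r+3}\leq s$. If $s$ is large, then $b$ satisfies~(\ref{eq:b}) and $b\geq s^{1/(r+3)}/2$. By Lemma~\ref{lemma:blowup} and twin closure, $F(G,r,b)$ belongs to $\cnf(\G)$ and has size at most $s$. By Lemma~\ref{lemma:collision}, its OBDD size is at least $b^{(r-2)\,\pdw(G)}$. Therefore
$$\liminf_{s\to\infty}\frac{\log\obdd_\G(s)}{\log s}\geq\frac{r-2}{r+3}\cdot\pdw(G).$$
Take the supremum over $r$ and $G$.
\end{proof}

In particular, by Lemma~\ref{lemma:ferrers}, a twin closed class containing a graph of Ferrers dimension greater than two has $\obdd_\G(s)\geq s^{2-o(1)}$.

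\begin{corollary}\label{cor:equiv}
Let $\G$ be a twin closed class.
\begin{enumerate}
\item The following are equivalent: $\cnf(\G)$ has polynomial OBDD size; $\pdw(\G)$ is finite; $\cnf(\G)$ has few subterms.
\item The following are equivalent: $\cnf(\G)$ has polynomial time compilation into OBDDs; for some constant $k$, an ordering $\tau$ with $\pdw(G,\tau)\leq k$ can be computed in polynomial time for all $G\in\G$; $\cnf(\G)$ has constructive few subterms.
\end{enumerate}
\end{corollary}
\begin{proof}
In each part, the second condition implies the third by Theorem~\ref{th:upper}, and the third implies the first by the results of~\cite{BS14} recalled in Section~\ref{sect:prel}. In part~1, the first implies the second by Theorem~\ref{th:main}.

For part~2, take a polynomial time compiler, and a constant $\gamma$ such that it outputs at most $s^\gamma$ nodes on inputs of size $s\geq2$. Given $G\in\G$ with $e$ edges, put $r=7$ and $b=28^7e^3$, and compile $F=F(G,r,b)\in\cnf(\G)$. Find an ordering $\sigma$ of $\var(F)$ respected by the output, by topologically sorting the pairs of labels on its edges. Then compute $\tau$ by Lemma~\ref{lemma:collision}. All this takes time polynomial in $e$, and
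$$b^{5\,\pdw(G,\tau)}\leq\size(F)^\gamma\leq b^{10\gamma}.$$
Hence $\pdw(G,\tau)\leq2\gamma$.
\end{proof}

\begin{example}[Circular Convexity]\label{ex:circular}
Let $\G$ consist of the graphs whose variables can be arranged on a circle so that every clause is adjacent to an arc. This class is twin closed. Number the variables around the circle. The non-neighbors of a clause in $C_i$ form an arc that avoids some $x_j$ with $j\geq i$, so they meet $X_i$ in an interval. This excludes an induced matching of size three between $X_i$ and $C_i$: the clause matched to the middle variable would miss the other two. So $\pdw(\G)\leq2$. The cycle of length six belongs to $\G$, and under any ordering the two clauses pending at its last step give an induced matching of size two. Hence $\obdd_\G(s)=s^{2-o(1)}$.
\end{example}

\begin{example}[Clique-Width Three]\label{ex:trees}
Let $G$ be the vertex--edge incidence graph of a tree $T$, with the vertices on the variable side. Given an ordering $\sigma$ and a step $i$, choose an edge of $T$ leaving $X_i$ at each vertex of $X_i$ that has one. This gives an induced matching between $X_i$ and $C_i$. So $\pdw(G)$ is at least the vertex separation number of $T$, which equals its pathwidth~\cite{K92} and is unbounded over all trees~\cite{B98}. The graph $G$ is itself a tree, and so has clique-width at most $3$~\cite{CO00}. By Theorem~\ref{th:main}, CNFs of incidence clique-width at most $3$ have worst case OBDD size $s^{\omega(1)}$. Thus the polynomial bound for clique-width at most $2$ in~\cite[Example~1]{BS14} does not extend to any larger value.
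\end{example}

\subsection{Bounded Clique-Width and Beta Acyclicity}\label{sect:cw}

With a fourth label, the OBDD size becomes exponential, even for beta acyclic formulas (Lemmas~\ref{lemma:structure} and~\ref{lemma:explower}). A separator argument gives the matching upper bound (Lemma~\ref{lemma:expupper}).

\medskip\noindent As in~\cite{BS14}, we start from expanders, but here the expander is encoded in the signs of the literals. There is a constant $a>0$ such that, for every sufficiently large even $n$, some $3$-regular graph $H$ on $n$ vertices has at least $an$ edges leaving each set of $n/2$ vertices~\cite{B88}. Fix such a graph, with vertex set $V$. The CNF $F_H$ has variables $y_v,z_v$ for $v\in V$, and clauses
\begin{align*}
d_v&=\{\neg z_v,\,y_v\}&&\text{for }v\in V,\\
c_{v,w}&=\{y_v,\,\neg z_w\}\cup\{z_u\mid u\in V,\ u\neq w\}&&\text{for }v\in V,\ w\in\neigh(v).
\end{align*}
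It has $2n$ variables, $4n$ clauses, and size $2n+3n(n+1)\leq8n^2$. For an assignment, put $Y=\{v\mid y_v=1\}$ and $Z=\{v\mid z_v=1\}$. The assignment satisfies $F_H$ exactly if
\begin{equation}\label{eq:semantics}
Z\subseteq Y,\qquad\text{and}\qquad\neigh(w)\subseteq Y\ \text{ in case }Z=\{w\}.
\end{equation}
The incidence graph is a complete bipartite graph with short paths attached. Brault-Baron, Capelli, and Mengel~\cite{BCM15} used this device to obtain beta acyclic hypergraphs of large mim-width; our paths are attached so that the clique-width stays constant.

\begin{lemma}\label{lemma:structure}
The graph $\inc(F_H)$ is chordal bipartite and has clique-width at most $4$.
\end{lemma}
\begin{proof}
On an induced cycle of length at least $6$, the two neighbors of a vertex have incomparable neighborhoods. The clauses containing $y_v$ have nested sets of variables, so no such cycle passes through $y_v$. After the variables $y_v$ are deleted, each $d_v$ has degree one, and the other vertices induce a complete bipartite graph. So no such cycle exists.

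For each $v$, create $z_v$ with label $1$, the three clauses $c_{v,w}$ with label $2$, $y_v$ with label $3$, and $d_v$ with label $4$. Join the label pairs $(1,4)$, $(3,4)$, and $(2,3)$. Taking the disjoint union over all $v$ and then joining $(1,2)$ gives $\inc(F_H)$.
\end{proof}

\begin{lemma}\label{lemma:explower}
The OBDD size of $F_H$ is at least $2^{an/26-1}$.
\end{lemma}
\begin{proof}
Take any ordering of the variables, and a prefix $\pi$ for which $I=\{v\mid z_v\in\var(\pi)\}$ has $n/2$ elements. At least $an$ edges of $H$ leave $I$. Select an induced matching of $H$ from them greedily. Each selected edge rules out at most $1+4+8=13$ edges, counting itself. We obtain an induced matching $v_1w_1,\ldots,v_\ell w_\ell$ with $v_h\in I$, $w_h\notin I$, and $\ell\geq an/13$. Put
$$J=\{h\mid y_{v_h}\in\var(\pi)\},\qquad J'=\{1,\ldots,\ell\}\setminus J.$$
In the assignments below, every $y$-variable is $1$ and every $z$-variable is $0$ unless stated otherwise.

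\begin{claim}
There are $2^{|J|}$ pairwise separated assignments of $\var(\pi)$.
\end{claim}
\begin{proof}[Proof of Claim]
For $S\subseteq J$, let $f_S$ assign $\var(\pi)$ with $y_{v_j}=0$ for $j\in S$. For $h\in J$, let $g_h$ assign the other variables with $z_{w_h}=1$. Under $f_S\cup g_h$ we have $Z=\{w_h\}$ and $V\setminus Y=\{v_j\mid j\in S\}$, so $Z\subseteq Y$. The matching is induced, so by~(\ref{eq:semantics}) the formula is satisfied exactly if $h\notin S$. Hence $g_h$ separates $f_S$ and $f_{S'}$ whenever $h$ lies in just one of $S$ and $S'$.
\end{proof}

\begin{claim}
There are at least $2^{|J'|-1}$ pairwise separated assignments of $\var(\pi)$.
\end{claim}
\begin{proof}[Proof of Claim]
For $S\subseteq J'$ of even size, let $f_S$ assign $\var(\pi)$ with $z_{v_j}=1$ for $j\in S$. For $h\in J'$, let $g_h$ assign the other variables with $y_{v_h}=0$. Under $f_S\cup g_h$ the set $Z=\{v_j\mid j\in S\}$ is not a singleton, and $Y=V\setminus\{v_h\}$. By~(\ref{eq:semantics}), the formula is again satisfied exactly if $h\notin S$.
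\end{proof}

One of $J$ and $J'$ has at least $\ell/2\geq an/26$ elements, and the lemma follows.
\end{proof}

The upper bound combines three known facts.
\begin{itemize}
\item[(a)] A graph of clique-width at most $t$ with no subgraph $K_{\ell,\ell}$, where $\ell\geq2$, has treewidth at most $3t(\ell-1)-1$~\cite{GW00}.
\item[(b)] A chordal bipartite graph $(X,C,E)$ has a \emph{join tree}: a tree on $C$ in which the neighbors of each $x\in X$ form a connected set (see~\cite{F83} and~\cite[Chapter~8]{BLS99}).
\item[(c)] A CNF $F$ whose incidence graph has pathwidth $w$ has OBDD size $2^{O(w)}|\var(F)|$ (see~\cite{R14} and~\cite[Theorem~1 and Lemma~2]{BS14}).
\end{itemize}

\begin{lemma}\label{lemma:expupper}
Let $F$ be a CNF of size $s$. If $F$ is beta acyclic, then its OBDD size is $2^{O(\sqrt s)}$. If $\inc(F)$ has clique-width at most $t$, then its OBDD size is $2^{O(t\sqrt s)}$.
\end{lemma}
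\begin{proof}
Put $\gamma=3$ in the first case and $\gamma=3t$ in the second. Let $G$ be a connected induced subgraph of $\inc(F)$ with $e$ edges. Both hypotheses pass from $\inc(F)$ to $G$.

\begin{claim}
If $e\geq1$, then $G$ has a tree decomposition with bags of size at most $\gamma\sqrt e$.
\end{claim}
\begin{proof}[Proof of Claim]
For clique-width, apply~(a) with $\ell=\lfloor\sqrt e\rfloor+1$. In the beta acyclic case, let $L$ be the set of clause vertices of degree greater than $\sqrt e$ in $G$, so that $|L|\leq\sqrt e$. Apply~(b) to $G-L$, place the bag $\{c\}\cup\neigh(c)$ at each node $c$ of the join tree, and give each isolated vertex a bag of its own. Adding $L$ to all bags gives a tree decomposition of $G$ with bags of size at most $2\sqrt e+1\leq3\sqrt e$.
\end{proof}

We show by induction on $e$ that $G$ has a path decomposition with bags of size at most $4\gamma\sqrt e+1$. This is clear for $e=0$. For $e\geq1$, weight each vertex by its degree. Every tree decomposition has a bag $B$ such that each component of $G-B$ carries at most half of the total weight, and hence has at most $e/2$ edges. Take such a bag in the decomposition from the claim. Concatenate the path decompositions of the components and add $B$ to every bag. The resulting bags have size at most
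$$\gamma\sqrt e+4\gamma\sqrt{e/2}+1\leq4\gamma\sqrt e+1.$$
So $\inc(F)$ has pathwidth at most $4\gamma\sqrt s$, and~(c) completes the proof.
\end{proof}

\begin{theorem}\label{th:sqrt}
Fix $t\geq4$. Let $\G$ be the class of bipartite graphs of clique-width at most $t$, the class of chordal bipartite graphs, or the intersection of the two. Then $\obdd_\G(s)=2^{\Theta(\sqrt s)}$.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lemma:expupper}. For the lower bound, take the largest even $n$ with $8n^2\leq s$. The formula $F_H$ has size at most $s$, belongs to $\cnf(\G)$ by Lemma~\ref{lemma:structure}, and has OBDD size $2^{\Omega(n)}$ by Lemma~\ref{lemma:explower}.
\end{proof}

\section{Conclusion}\label{sect:conclusion}

For twin closed classes of incidence graphs, pending width is the exponent of the worst case OBDD size, and the few subterms property accounts for every polynomial upper bound. Of the cases raised by Bova and Slivovsky, clause convex CNFs have linear OBDD size, while beta acyclicity and any fixed clique-width bound of at least four give worst case size $2^{\Theta(\sqrt s)}$.

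Twin closure cannot be dropped from Theorem~\ref{th:main}. Forests have unbounded pending width (Example~\ref{ex:trees}), yet their CNFs have polynomial OBDD size~\cite{R14}. We do not have a criterion covering all classes that are closed under induced subgraphs.

Two further questions remain. For fixed $k\geq2$, we do not know whether all CNFs of pending width at most $k$ compile in polynomial time when no ordering is supplied; Corollary~\ref{cor:equiv} shows that, on a twin closed class, this amounts to finding orderings of bounded width. Finally, for clique-width three we have only placed the worst case OBDD size between $s^{\omega(1)}$ and $2^{O(\sqrt s)}$.

\end{document}
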